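# On the Aubin Property without Continuous Selections for M-stationary Points in MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the map that assigns to a parameter the M-stationary points, without their multipliers, of a Mathematical Program with Complementarity Constraints (MPCC). For every $N$ we construct a bilevel program with a linear objective, a strongly convex quadratic lower level and $6N$ complementarity constraints. Under canonical perturbations its stationarity map has both the Aubin and the isolated calmness property at a sharp global minimizer, and yet it has no continuous selection. Every continuous set-valued selection must take values with $2^N$ points, and closed loops of the parameter permute the $2^N$ branches in all possible ways. For a class of regular vertices containing these examples we characterize the Aubin property under canonical perturbations by a pivoting condition. If MPCC-LICQ fails by $d$ dimensions at such a vertex, there are at most $2^d$ branches, and for $d\le1$ this Aubin property yields a Lipschitz selection. The examples have $d=2N$.

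**Keywords** Mathematical programs with complementarity constraints · M-stationarity · Aubin property · Isolated calmness · Continuous selection · Monodromy

**Mathematics Subject Classifications (2020)** 90C31 · 90C33 · 49J53

## 1 Introduction

In [1], Červinka, Outrata and Pištěk derived criteria for the isolated calmness and the Aubin property of two maps associated with a parameterized MPCC. The map $\mathcal S$ returns the M-stationary points together with their multipliers. The reduced map $\mathcal S^r$ returns the points alone, but it is defined only when the multiplier is unique, which may fail [1, Example 5]. Two improvements suggest themselves. One would like to treat the multiplier-free map without this restriction. One would also like to conclude, for sufficiently rich perturbations, that a stable stationary point is a *function* of the parameter, or at least can be followed by one.

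There is much evidence in favor of the second hope. Dontchev and Rockafellar [2] proved that for canonically perturbed variational inequalities over polyhedra, and so for KKT systems, the Aubin property implies local single-valuedness. Under additional assumptions there are results of this kind for conic programs [14], composite programs [8] and prox-regular subdifferentials [15]. For convex programs the implication holds for the multiplier-free map as well, since monotone maps are single-valued wherever they are lower semicontinuous [12].

The closest examples known to us in the opposite direction do not decide the matter. In [1, Example 6] the map $\mathcal S^r$ is two-valued and has the Aubin property. However, it is the union of two Lipschitz functions, and the Aubin property is lost once all tilts of the objective are admitted (Example 1 below). Klatte and Kummer [13, Example BE.4] give a piecewise quadratic function whose gradient is metrically regular but not locally injective. That function is not twice differentiable, and its critical point is not a minimizer. Other related work concerns upper Lipschitz and Hölder estimates for stationary points [5], sharper sufficient conditions for the Aubin property [6], its conjunction with isolated calmness [7], and strong stability of C-stationary points [10, 11], where uniqueness is part of the definition.

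In this paper we carry out the first improvement at what we call regular vertices, and we show that the second one then fails in a strong sense. Our examples have affine data, a strongly monotone lower level and a sharp global minimizer. The multiplier-free map is Lipschitz with respect to all canonical perturbations. Nevertheless, a continuous rule that returns stationary points, even up to a small first-order error, has to return $2^N$ of them. The two stability properties and this lower bound persist under small nonlinear changes of the data that keep all constraints active at the reference point. Among regular vertices, the rank defect of our smallest example is the least possible, and the exponent $N$ is optimal up to a factor of two as a function of the defect.

The motivation in [1] is a leader who regards the decisions of the competitors as a parameter. Our examples are academic, but they show what the two stability properties do not promise such a leader. He can follow every small movement of the parameter at a bounded rate. Yet when the parameter returns to its starting value, he may find himself at any of exponentially many strict local minimizers, depending on the loop.

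Some ingredients are classical. Bases and reduced costs are used as in pivoting methods, cf. [4]. Our pivoting condition is a variant of coherent orientation, and open piecewise linear maps that wind twice around the origin are well known [13, 17]. Obtaining a symmetric monodromy group from transitivity and transpositions is also standard, cf. [9]. The point of the construction is to make such a winding map describe *exactly* the M-stationary points of an MPCC, under all canonical perturbations.

Section 2 restates M-stationarity in terms of bases. Section 3 contains the positive results. In Section 4 we construct the winding maps, and in Section 5 we realize them by bilevel programs and prove the lower bound.

We write $\mathbb B$ for the closed Euclidean unit ball, $\operatorname{supp}z$ for the set of indices of the nonzero entries of $z$, and $E_j$ for the $j$th column of a matrix $E$. The symbols $T_\Gamma$, $\widehat N_\Gamma$ and $N_\Gamma$ denote the contingent, regular normal and limiting normal cones, and $D$, $D^*$ the graphical derivative and the limiting coderivative, as in [1]. Continuity of a multifunction with nonempty finite values refers to the Hausdorff distance.

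A multifunction $M$ has the *Aubin property* around $(\bar p,\bar\xi)\in\operatorname{Gph}M$ if
$$M(p)\cap\mathcal V\subset M(p')+\ell\|p-p'\|\mathbb B$$
for some $\ell$, some neighborhood $\mathcal V$ of $\bar\xi$ and all $p,p'$ near $\bar p$. It is *isolatedly calm* there if, in the same sense, $M(p)\cap\mathcal V\subset\bar\xi+\ell\|p-\bar p\|\mathbb B$. For a locally closed graph these properties are equivalent to $D^*M(\bar p,\bar\xi)(0)=\{0\}$ [16, Theorem 9.40] and to $DM(\bar p,\bar\xi)(0)=\{0\}$ [3, Theorem 4C.1], respectively. Finally, if $G$ is $C^1$, $\Gamma$ is closed, $G(u)\in\Gamma$ and $N_\Gamma(G(u))\cap\ker\nabla G(u)^\top=\{0\}$, then
$$N_{G^{-1}(\Gamma)}(u)\subset\nabla G(u)^\top N_\Gamma(G(u)),\tag{1}$$
with equality when $\nabla G(u)$ is surjective [16, Theorem 6.14 and Exercise 6.7].

## 2 Problem Statement and Preliminaries

As in [1], we consider the problem
$$\text{minimize } f(p,x,y)\quad\text{subject to}\quad 0\in F(p,x,y)+N_{\mathbb R^m_+}(y)\tag{2}$$
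in the variable $\xi=(x,y)\in\mathbb R^n\times\mathbb R^m$. It suffices that $f$ and $F$ be $C^1$. The perturbations are *canonical* if $p=(a,q)$ and the data have the form $f(\xi)-\langle a,\xi\rangle$ and $F(\xi)+q$.

Put $G(p,\xi)=(y,F(p,\xi))\in\mathbb R^{2m}$. The index sets $\{i,m+i\}$ are called *pairs*, and a subset of $\{1,\dots,2m\}$ is *complementary* if it contains no pair. Thus $\xi$ is feasible if and only if $G(p,\xi)$ is nonnegative and has complementary support. Introduce the closed cone
$$\mathcal M=\{\lambda\in\mathbb R^{2m}\mid \text{for each } i,\ \lambda_i\lambda_{m+i}=0\ \text{ or }\ \lambda_i,\lambda_{m+i}>0\}.$$
A feasible point is *M-stationary* if there is a $\lambda$ with
$$\nabla_\xi f(p,\xi)=\nabla_\xi G(p,\xi)^\top\lambda,\qquad\lambda\in\mathcal M,\qquad\lambda_j=0\ \text{ for } j\in\operatorname{supp}G(p,\xi).\tag{3}$$
This is system (2) of [1], with $\nu=-(\lambda_{m+1},\dots,\lambda_{2m})$. Our object is the multiplier-free stationarity map
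$$\mathcal X(p)=\{\xi\mid \xi\text{ is M-stationary in (2)}\}.$$

*Example 1* Give the problem of [1, Example 6] two independent parameters:
$$\text{minimize }(x-p_1)^2+(y-p_2)^2\quad\text{subject to}\quad0\in x+N_{\mathbb R_+}(y).$$
For $t,\varepsilon>0$ one has $(0,0)\in\mathcal X(0,t)$, whereas $\mathcal X(-\varepsilon,t)=\{(0,t)\}$. So the Aubin property around the origin, which holds along the line $p_1=p_2$, fails.

We call $\bar\xi$ a *vertex* for the parameter $\bar p$ if $G(\bar p,\bar\xi)=0$ and $\nabla_xF(\bar p,\bar\xi)$ is injective. Then $H=\nabla_\xi G(\bar p,\bar\xi)$ is injective, so the $2m$ active gradients have rank $n+m$. The number
$$d=m-n$$
is the *defect* of the vertex. MPCC-LICQ means $d=0$.

A *tableau* of the vertex consists of $E\in\mathbb R^{d\times2m}$ and $c\in\mathbb R^{2m}$ such that
$$\ker E=\operatorname{range}H,\qquad H^\top c=\nabla_\xi f(\bar p,\bar\xi).$$
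The solutions of the equation in (3) are then the vectors $\lambda=c-E^\top\pi$ with $\pi\in\mathbb R^d$. Tableaux at nearby points are defined in the same way, and they can be chosen close to $(E,c)$. Indeed, if the Jacobian $\tilde H$ and the gradient $\tilde g$ are close to the reference ones, and $\tilde H^+=(\tilde H^\top\tilde H)^{-1}\tilde H^\top$, one may take
$$\tilde E=E(I-\tilde H\tilde H^+),\qquad\tilde c=c+(\tilde H^+)^\top(\tilde g-\tilde H^\top c).\tag{4}$$

Let $\mathcal K(E,c)$ be the family of complementary sets on which some vector $c-E^\top\pi\in\mathcal M$ vanishes. By (3), a feasible point is M-stationary exactly when $\operatorname{supp}G$ belongs to the family $\mathcal K$ of its tableau.

A *basis* is a complementary set $\sigma$ of $d$ indices whose columns in $E$ are linearly independent. We denote by $\lambda^\sigma$ the unique vector $c-E^\top\pi$ that vanishes on $\sigma$. The basis is *good* if both entries of $\lambda^\sigma$ are positive in every pair that does not meet $\sigma$.

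**Definition 1** (Regular vertex) A tableau, or a vertex with this tableau, is *regular* if

- (R1) $-E^\top\pi\in\mathcal M$ implies $\pi=0$;
- (R2) every basis $\sigma$ with $\lambda^\sigma\in\mathcal M$ is good.

These notions do not depend on the choice of the tableau. Condition (R1) is the usual absence of abnormal multipliers. For a given $E$, condition (R2) holds for all $c$ outside finitely many hyperplanes, because its failure forces an additional entry of some $\lambda^\sigma$ to vanish.

We will use two operations. Multiplying a column $E_j$ and its cost $c_j$ by the same positive number changes neither regularity nor the good bases. A block-diagonal sum of regular tableaux is regular, and its good bases are the unions of good bases of the blocks.

**Lemma 1** *Let $(E,c)$ be regular. Then $\mathcal K(E,c)$ consists of the subsets of the good bases. Every tableau sufficiently close to $(E,c)$ is regular and has the same good bases.*

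*Proof* Subsets of good bases clearly belong to $\mathcal K(E,c)$. Let $\tau$ be a maximal member of this family, and let $\lambda=c-E^\top\pi\in\mathcal M$ vanish on $\tau$. Call a pair free if it does not meet $\tau$. By maximality, $\lambda$ is positive on all free pairs.

Suppose that some $h\ne0$ is orthogonal to all $E_j$, $j\in\tau$. Then $\langle h,E_j\rangle\neq0$ for some $j$ in a free pair. Otherwise $-E^\top h$ would have a zero in every pair, contrary to (R1). Moving $\pi$ along $h$ or $-h$ until the first entry of $\lambda$ in a free pair vanishes, we stay in $\mathcal M$ and can enlarge $\tau$. This is impossible. Hence $\tau$ contains a basis $\sigma$, and $\lambda=\lambda^\sigma$. By (R2), $\sigma$ is good. An index $j\in\tau\setminus\sigma$ would lie in a pair not meeting $\sigma$ and have $\lambda^\sigma_j=0$. So $\tau=\sigma$.

Condition (R1) persists under small perturbations because $\mathcal M$ is a closed cone, and good bases remain good by continuity. Let $(E^k,c^k)\to(E,c)$, and let $c^k-(E^k)^\top\pi^k\in\mathcal M$ vanish on a fixed complementary set $\tau$. The sequence $\pi^k$ is bounded, since otherwise a cluster point of $\pi^k/\|\pi^k\|$ would violate (R1). Passing to a limit gives $\tau\in\mathcal K(E,c)$. Thus $\mathcal K(\tilde E,\tilde c)\subset\mathcal K(E,c)$ for all nearby tableaux. A basis of $(\tilde E,\tilde c)$ whose multiplier lies in $\mathcal M$ is therefore a $d$-element member of $\mathcal K(E,c)$. It is then good for $(E,c)$, and so also for $(\tilde E,\tilde c)$. □

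## 3 Stationarity Maps at Regular Vertices

With a regular tableau we associate the closed cone
$$\Gamma=\{z\in\mathbb R^{2m}_+\mid\operatorname{supp}z\text{ is contained in a good basis}\}.$$
The columns of a basis are independent, so there is a $\kappa$ with
$$\|z\|\le\kappa\|Ez\|\qquad\text{for all }z\in\Gamma.\tag{5}$$
The Aubin property is governed by the following *pivoting condition*.

(PC) For every good basis $\sigma$ and every $j\in\sigma$ there is a good basis $(\sigma\setminus\{j\})\cup\{k\}$ such that $E_j$ and $E_k$ lie on opposite sides of the hyperplane spanned by the $E_i$, $i\in\sigma\setminus\{j\}$.

For regular tableaux, (PC) is preserved by small perturbations, positive scaling of columns and block-diagonal sums.

**Lemma 2** *Let $\Gamma\neq\emptyset$. Then (PC) holds if and only if $N_\Gamma(0)\cap\operatorname{range}E^\top=\{0\}$.*

*Proof* If $z\in\Gamma$ has support $\tau$, then $T_\Gamma(z)$ is the union, over the good bases $\sigma\supset\tau$, of the cones
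$$K_\sigma=\{v\mid\operatorname{supp}v\subset\sigma,\ v_j\ge0\text{ for }j\in\sigma\setminus\tau\}.$$
So there are only finitely many cones $\widehat N_\Gamma(z)$, and $N_\Gamma(0)$ is their union.

Assume (PC). It suffices to show that the closed cone $C=E\,T_\Gamma(z)$ is all of $\mathbb R^d$, for then $E^\top\pi\in\widehat N_\Gamma(z)$ forces $\pi=0$. If it is not, join an interior point of $C$ to a point outside $C$ by a segment that avoids all subspaces spanned by at most $d-2$ columns. The segment contains a boundary point $r=Ev$ of $C$, with $v\in K_\sigma$ for some $\sigma$. At most one of the entries $v_j$, $j\in\sigma$, vanishes. If none vanishes on $\sigma\setminus\tau$, then $r$ is interior to $EK_\sigma$. If $v_j=0$ with $j\in\sigma\setminus\tau$, let $\tilde\sigma\supset\tau$ be the basis provided by (PC). Then $r$ is interior to $EK_\sigma\cup EK_{\tilde\sigma}$. Both cases are contradictory.

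Conversely, let (PC) fail for $\sigma$ and $j$, and put $\tau=\sigma\setminus\{j\}$. Choose $\pi$ orthogonal to the columns in $\tau$ with $\langle\pi,E_j\rangle<0$. Then $\langle\pi,E_k\rangle<0$ whenever $\tau\cup\{k\}$ is a good basis. So $E^\top\pi\neq0$ is a regular normal at each point of $\Gamma$ with support $\tau$. □

**Theorem 1** *Let $\bar\xi\in\mathcal X(\bar p)$ be a regular vertex with defect $d$.*

*(i) There are neighborhoods $\mathcal U$ of $\bar p$ and $\mathcal V$ of $\bar\xi$ such that*
$$\mathcal X(p)\cap\mathcal V=\{\xi\in\mathcal V\mid G(p,\xi)\in\Gamma\}\qquad\text{for }p\in\mathcal U,\tag{6}$$
*and this set has at most $2^d$ elements. The map $\mathcal X$ is isolatedly calm at $(\bar p,\bar\xi)$.*

*(ii) If (PC) holds, then $\mathcal X$ has the Aubin property around $(\bar p,\bar\xi)$. If $\nabla_pF(\bar p,\bar\xi)$ is surjective, in particular for canonical perturbations, the converse holds as well.*

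*(iii) If (PC) holds and $d\le1$, then $\mathcal X$ has a Lipschitz selection near $\bar p$ with value $\bar\xi$ at $\bar p$.*

*Proof* (i) Formula (6) follows from (4) and Lemma 1. If $(0,h)$ is tangent to the graph at $(\bar p,\bar\xi)$, then $Hh\in\Gamma\cap\ker E$. So $h=0$ by (5), which gives isolated calmness.

Take $\mathcal U$ and $\mathcal V$ small, with $\mathcal V$ convex. Let $\xi,\tilde\xi$ belong to (6), with images $z,\tilde z$ under $G(p,\cdot)$. Then $\tilde z-z=\tilde H(\tilde\xi-\xi)$, where the mean Jacobian $\tilde H$ is close to $H$. The matrix $\tilde E$ from (4) satisfies
$$\tilde E(\tilde z-z)=0,\tag{7}$$
and $(\tilde E,c)$ has the same good bases as $(E,c)$. Choose good bases $\sigma\supset\operatorname{supp}z$ and $\tilde\sigma\supset\operatorname{supp}\tilde z$, and suppose that $\sigma\cup\tilde\sigma$ is complementary. With $\lambda^\sigma$ computed for $(\tilde E,c)$,
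$$\langle c,\tilde z-z\rangle=\langle\lambda^\sigma,\tilde z-z\rangle=\sum_{j\in\tilde\sigma\setminus\sigma}\lambda^\sigma_j\tilde z_j\ge0,$$
and all coefficients $\lambda_j^\sigma$ in the sum are positive. Exchanging the two points shows that the sum is zero. Hence $\operatorname{supp}\tilde z\subset\sigma$, and (7) gives $\tilde z=z$ and $\tilde\xi=\xi$.

Thus the bases of distinct points never lie in a common complementary set. There are $2^m$ complementary sets with $m$ elements, and each basis lies in $2^{m-d}$ of them. So there are at most $2^d$ points.

(ii) We have $\ker H^\top=\operatorname{range}E^\top$. Under (PC), Lemma 2 allows us to apply (1) to the graph in (6). A limiting normal of the form $(p^*,0)$ thus comes from some $\lambda\in N_\Gamma(0)$ with $H^\top\lambda=0$. Then $\lambda=0$ and $p^*=0$, which proves the Aubin property.

If $\nabla_pF$ is surjective, so is $\nabla G$, and (1) is an equality. If (PC) fails, Lemma 2 provides $0\ne\lambda\in N_\Gamma(0)\cap\ker H^\top$. Then $\nabla G^\top\lambda$ is a nonzero normal of the form $(p^*,0)$, and the Aubin property fails.

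(iii) For $d=0$ put $\Gamma'=\Gamma=\{0\}$. For $d=1$ choose good bases $\{j\},\{k\}$ with $E_j>0>E_k$, and let $\Gamma'$ be the union of the two corresponding rays. Then $N_{\Gamma'}(0)\cap\operatorname{range}E^\top=\{0\}$. As in (ii), the map $p\mapsto\{\xi\in\mathcal V\mid G(p,\xi)\in\Gamma'\}$ has the Aubin property. It has at most one value by (7), because every $\tilde E$ near $E$ is injective on $\Gamma'$. □

The bound in (i) is attained, even in the presence of the Aubin property.

*Example 2* Let $n=1$, $m=2$, $f=2x+2y_1+3y_2$ and $F=(x,\ x+y_1+y_2)+q$. A tableau at the origin is
$$E=(1,1,1,-1),\qquad c=(1,2,1,1),$$
with pairs $\{1,3\}$ and $\{2,4\}$. It is regular, its good bases are $\{1\},\{3\},\{4\}$, and (PC) holds. Since $EG=q_1-q_2$, there are two M-stationary points when $q_1>q_2$. Taking $d$ independent copies gives $2^d$ points with defect $d$.

## 4 Construction of Branched Coverings

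We now show that part (iii) of Theorem 1 breaks down for $d=2$. Consider the vectors
$$h_0=(1,0),\quad h_1=(1,1),\quad h_2=(0,1),\quad h_3=-h_0,\quad h_4=-h_1,\quad h_5=-h_2$$
and the sums $g_i=h_{2i}+h_{2i+1}$, that is,
$$g_0=(2,1),\qquad g_1=(-1,1),\qquad g_2=(-1,-2).$$
The *hexagonal tableau* has the twelve columns $h_j$, $g_i$ and $-g_i$, with costs $2$, $5$ and $6$, respectively. Its six pairs are
$$\{h_5,h_0\},\quad\{h_1,h_2\},\quad\{h_3,h_4\},\quad\{g_i,-g_i\}\ \ (i=0,1,2).$$
We denote its matrix by $W$ and name the indices by their columns.

**Lemma 3** *The hexagonal tableau is regular and satisfies (PC). Its good bases are the nine edges of the cycle*
$$h_0,\ h_1,\ g_1,\ h_4,\ h_5,\ g_0,\ h_2,\ h_3,\ g_2,\ h_0.\tag{8}$$
*If $\Gamma_1\subset\mathbb R^{12}$ is the associated cone, then $W:\Gamma_1\setminus\{0\}\to\mathbb R^2\setminus\{0\}$ is a two-sheeted covering.*

*Proof* If $-W^\top\pi\in\mathcal M$, the last three pairs give $\langle\pi,g_i\rangle=0$ for all $i$. So (R1) holds.

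Since $h_{j-1}+h_{j+1}=h_j$ for indices modulo 6, the substitutions $j\mapsto j+2$ and $j\mapsto1-j$ are induced by linear maps. These preserve the columns, the costs and the pairs. The group they generate is transitive on the $h_j$ and induces all permutations of the $g_i$.

Let $\sigma$ be a basis with $\lambda^\sigma=c-W^\top\pi\in\mathcal M$. The two entries in the pair $\{g_i,-g_i\}$ have sum $11$, so both are nonnegative:
$$-6\le\langle\pi,g_i\rangle\le5,\qquad i=0,1,2.\tag{9}$$

Suppose first that $\sigma$ contains no $h_j$. Then two of the three numbers in (9) are endpoints of the interval. As $g_0+g_1+g_2=0$, the three numbers are $5,-6,1$, and by symmetry we may take them in this order. Then $\pi=(11/3,-7/3)$, and the entries in the pair $\{h_5,h_0\}$ are $-1/3$ and $-5/3$. This contradicts $\lambda^\sigma\in\mathcal M$.

By symmetry we may therefore assume $h_0\in\sigma$, so that $\pi=(2,t)$. The entries of $c-W^\top\pi$ are as follows.

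| pair | $h_5,\ h_0$ | $h_1,\ h_2$ | $h_3,\ h_4$ | $g_0,\ -g_0$ | $g_1,\ -g_1$ | $g_2,\ -g_2$ |
|---|---|---|---|---|---|---|
| entries | $2+t,\ 0$ | $-t,\ 2-t$ | $4,\ 4+t$ | $1-t,\ 10+t$ | $7-t,\ 4+t$ | $7+2t,\ 4-2t$ |

Condition (9) means $-7/2\le t\le1$, and the second pair excludes $0<t\le1$. On $[-7/2,0]$ all entries outside the first pair are positive, with two exceptions. The entry of $h_1$ vanishes at $t=0$, and that of $g_2$ vanishes at $t=-7/2$. So $\sigma$ is $\{h_0,h_1\}$ or $\{h_0,g_2\}$, and both are good. This proves (R2). The orbits of these two bases are the edges of (8).

The determinants of consecutive vectors in (8) are $1,2,2,1,2,2,1,2,2$. They are positive, so (PC) holds and the polygon (8) turns monotonically around the origin. It meets the ray through $h_0$ exactly twice, at $h_0$ and on the edge from $h_5$ to $g_0$. This proves the last assertion. □

Let $\zeta:\mathbb R^{12}\to\mathbb R^2$ be the linear map that sends the unit vectors indexed by (8) to the consecutive vertices of a regular nonagon centered at the origin. The unit vector indexed by $-g_i$ is sent to the negative of the image of the one indexed by $g_i$. Then $\zeta$ maps $\Gamma_1$ homeomorphically onto $\mathbb R^2$. By Lemma 3,
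$$\omega=W\circ(\zeta|_{\Gamma_1})^{-1}$$
is a positively homogeneous two-sheeted covering of the punctured plane by itself.

Now let $(E^0,c^0)$ be the block-diagonal sum of $N$ hexagonal tableaux. It has $m=6N$, $d=2N$ and $\Gamma=\Gamma_1^N$. We call the $9N$ columns that occur in good bases *essential*. For a matrix $E$ near $E^0$ put
$$\Phi=E|_\Gamma,\qquad \Delta=\Phi\big(\{z\in\Gamma\mid|\operatorname{supp}z|\le d-2\}\big),\qquad\Omega=\mathbb R^d\setminus\Delta.$$
These objects depend only on the essential columns. The *monodromy group* of a covering consists of the permutations of a fiber that are obtained by lifting closed loops. For $E^0$ it has only $2^N$ elements. An arbitrarily weak generic coupling of the blocks makes it as large as possible.

**Lemma 4** *There is an open neighborhood $\mathcal O$ of $E^0$ such that the following holds for each $E\in\mathcal O$.*

*(i) The tableau $(E,c^0)$ is regular, has the cone $\Gamma$ and satisfies (PC).*

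*(ii) Over $\Omega$, the map $\Phi$ is a covering with $2^N$ sheets.*

*(iii) If any $d-1$ essential columns of $E$ are linearly independent, the monodromy group of this covering is the full symmetric group.*

*Proof* Part (i) follows from Lemmas 1 and 3.

(ii) A support with $d-1$ elements lies in exactly two good bases, and by (PC) their cones are mapped to opposite sides of a hyperplane. So $\Phi$ is a local homeomorphism at each point whose support has at least $d-1$ elements. It is proper by (5). Hence it is a finite covering over the connected open set $\Omega$. To count the sheets, fix a point $r$ that is not in the span of any $d-1$ columns of $E^0$. For $E^0$ it has $2^N$ preimages. The good bases in which $r$ has nonnegative coordinates stay the same for $E$ near $E^0$, and these coordinates stay positive.

(iii) Applied in each block, $\zeta$ identifies $\Gamma$ with $\mathbb R^d$ by a piecewise linear homeomorphism. The set $\Phi^{-1}(\Delta)$ becomes a finite union of cones of dimension at most $d-2$. Its complement is connected, so the monodromy group is transitive.

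For $\tau\in\mathcal K(E,c^0)$ let $L_\tau$ be the span of the columns in $\tau$. By assumption, the subspaces $L_\tau$ with $|\tau|=d-2$ are pairwise distinct. Let $\Delta'$ be the union of their pairwise intersections and of all $L_\tau$ with $|\tau|<d-2$. It has codimension at least three. By general position, every loop in $\Omega$ is homotopic to the boundary of a piecewise linear disc that avoids $\Delta'$ and crosses $\Delta$ transversally at finitely many points. Therefore the monodromy group is generated by conjugates of the permutations that belong to small transversal circles around points $r\in\Delta\setminus\Delta'$.

Such an $r$ has exactly one preimage $z$ whose support $\tau$ has $d-2$ elements. At all other preimages $\Phi$ is a local homeomorphism, so the sheets near them are not moved. Near $z$, the set $\Gamma$ is the product of $\mathbb R^\tau$ and the cone over a cycle, whose edges are the sets $\sigma\setminus\tau$ for good bases $\sigma\supset\tau$. The map $\Phi$ sends $\mathbb R^\tau$ isomorphically onto $L_\tau$ and induces a map of that cone into the plane $\mathbb R^d/L_\tau$. There are two cases.

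- The set $\tau$ lacks one index in each of two blocks. The cycle has four edges, and for $E=E^0$ its image turns once around the origin.
- The set $\tau$ misses a whole block. The cycle is (8), and for $E=E^0$ its image turns twice.

In both cases the determinants of consecutive vectors have one strict sign. After shrinking $\mathcal O$, these signs and the winding numbers are the same for all $E\in\mathcal O$. By properness, all sheets over a small circle lie near the preimages of $r$. So the circle induces the identity or a transposition. A transitive permutation group generated by transpositions is the full symmetric group. □

The next lemma finds a single circle, in a fixed plane, over which all sheets are joined. For $r\in\mathbb R^2$ put
$$Z_E(r)=\{z\in\Gamma\mid Ez=(r,0,\dots,0)\}.$$

**Lemma 5** *There are $E^1\in\mathcal O$, a neighborhood $\mathcal O'\subset\mathcal O$ of $E^1$ and $\delta>0$ with the following properties. In each pair of the type $\{g_i,-g_i\}$ the two columns of $E^1$ are opposite. If $E\in\mathcal O'$ and $Y$ is a continuous multifunction with nonempty finite values on the unit circle such that*
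$$Y(r)\subset Z_E(r)+\delta\mathbb B\qquad\text{for }\|r\|=1,$$
*then every $Y(r)$ has at least $2^N$ elements.*

*Proof* Write $z=(z^1,\dots,z^N)$ in blocks and define
$$E^1z=\big(Wz^1,\ Wz^2-\varepsilon\zeta z^1,\ \dots,\ Wz^N-\varepsilon\zeta z^{N-1}\big),$$
where $\varepsilon>0$ is so small that $E^1\in\mathcal O$. The assertion about opposite columns follows from the definition of $\zeta$.

In the variables $u^i=\zeta z^i$, the set $Z_{E^1}(r)$ is given by $\omega(u^1)=r$ and $\omega(u^i)=\varepsilon u^{i-1}$ for $i\geq 2$. Thus $u^N$ determines all blocks, and $r=\varepsilon^{1-N}\omega^N(u^N)$, where $\omega^N$ is the $N$th iterate. The preimage of the unit circle under this map meets each ray exactly once. Consequently
$$\mathcal Z=\{(r,z)\mid\|r\|=1,\ z\in Z_{E^1}(r)\}$$
is a connected covering of the circle with $2^N$ sheets. Let $5\delta>0$ be the least distance between two distinct points of a fiber.

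For all $E$ in some neighborhood $\mathcal O'$ of $E^1$ and all unit vectors $r$ we have $Z_E(r)\subset Z_{E^1}(r)+\delta\mathbb B$. Indeed, the sets $Z_E(r)$ are uniformly bounded by (5). A sequence of violating pairs $(r,z)$ with $E\to E^1$ would thus have a cluster point in $\mathcal Z$, contrary to the continuity of $Z_{E^1}$.

So every point of $Y(r)$ is within $2\delta$ of the fiber $Z_{E^1}(r)$. The continuous function $(r,z)\mapsto\operatorname{dist}(z,Y(r))$ on $\mathcal Z$ therefore takes no value in $(2\delta,3\delta)$, and somewhere it is at most $2\delta$. Since $\mathcal Z$ is connected, it is at most $2\delta$ everywhere. Hence $Y(r)$ meets $2^N$ disjoint balls. □

## 5 Limits of Qualitative Stability of Stationarity Maps

We realize these tableaux by canonically perturbed bilevel programs
$$\begin{aligned}&\text{minimize}\quad\langle c,H\xi\rangle-\langle a,\xi\rangle\\&\text{subject to}\quad y=\operatorname*{argmin}_{v\ge0}\ \tfrac12\langle v,Bv\rangle+\langle Ax+q,v\rangle,\end{aligned}\qquad H=\begin{pmatrix}0&I\\A&B\end{pmatrix},\tag{10}$$
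where $B$ is symmetric and positive definite. This is problem (2) with $F=Ax+By+q$.

**Lemma 6** *Let $(E,c)$ be a regular tableau, and write $E=(V^\top\ \ U^\top)$ with $U,V\in\mathbb R^{m\times d}$. Assume that $Q=-U^\top V$ is symmetric and positive definite. Let the columns of $A$ be a basis of $\ker U^\top$, and put*
$$B=VQ^{-1}V^\top+AA^\top.\tag{11}$$
*Then $B$ is symmetric and positive definite, and for $(a,q)=0$ the origin is a vertex of (10) with tableau $(E,c)$. For all small $a$ and all $q$, the map $\xi\mapsto H\xi+(0,q)$ is a bijection of $\mathcal X(a,q)$ onto*
$$\{z\in\Gamma\mid Ez=U^\top q\}.$$

*Proof* The matrix $B$ is symmetric and positive semidefinite. If $\langle v,Bv\rangle=0$, then $A^\top v=0$, so $v=U\pi$ for some $\pi$. Also $0=V^\top v=-Q\pi$, whence $v=0$.

From $BU=-V$ and $U^\top A=0$ we obtain $EH=0$. Since $E$ has rank $d$ and $H$ has rank $2m-d$, it follows that $\ker E=\operatorname{range}H$. The data are affine, so $(E,c-(H^+)^\top a)$ is a tableau at every point $\xi$ and for every $q$. Lemma 1 completes the proof. □

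*Example 3* In the hexagonal tableau, double the column $h_5$ and its cost, and arrange the pairs as
$$V^\top=\begin{pmatrix}0&-1&0&-2&1&1\\1&-1&-2&-1&-1&2\end{pmatrix},\qquad U^\top=\begin{pmatrix}1&-1&1&2&-1&-1\\1&0&0&1&1&-2\end{pmatrix},$$
$$c=(2,2,4,6,6,6,\ \ 2,2,2,5,5,5).$$
Then $Q=\begin{pmatrix}5&3\\3&5\end{pmatrix}$, and (11) gives a program (10) with $n=4$ and $m=6$. By Theorem 1 its stationarity map has the Aubin and isolated calmness properties at the origin. By Lemma 3 there are exactly two M-stationary points whenever $a$ is small and $U^\top q\ne0$. They change places when $U^\top q$ runs once around the origin, like the two values of a complex square root. So there is no continuous selection.

We can now prove the main result.

**Theorem 2** *For every $N\ge1$ there is a program (10) with $n=4N$ and $m=6N$ that has the following properties.*

*(i) For $(a,q)=0$, the origin is a regular vertex with defect $2N$. It is a sharp global minimizer: on the feasible set the objective is at least a positive multiple of $\|\xi\|$.*

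*(ii) For small $a$, the set $\mathcal X(a,q)=:\mathcal X(q)$ does not depend on $a$. One has $\mathcal X(0)=\{0\}$, and there is an $L$ such that*
$$\mathcal X(q)\subset\mathcal X(q')+L\|q-q'\|\mathbb B\qquad\text{for all }q,q'.$$
*In particular, $\mathcal X$ has the Aubin and isolated calmness properties at the origin.*

*(iii) For $q$ outside a finite union $\Sigma$ of polyhedral cones of codimension at least two, $\mathcal X(q)$ has exactly $2^N$ elements. Every permutation of them is obtained by following them continuously along a closed loop that starts at $q$, avoids $\Sigma$ and stays on the sphere of radius $\|q\|$. For $q$ outside finitely many hyperplanes, all of them are strict local minimizers.*

*(iv) There are a linear injection $T:\mathbb R^2\to\mathbb R^m$ and $\gamma>0$ with the following property. If $\rho>0$ and $Y$ is a continuous multifunction with nonempty finite values on the circle $\|r\|=\rho$ such that*
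$$Y(r)\subset\mathcal X(Tr)+\gamma\rho\,\mathbb B,$$
*then every $Y(r)$ has at least $2^N$ elements. In particular, $\mathcal X$ has no continuous selection on any neighborhood of the origin.*

*Proof* Choose $E$ in the interior of $\mathcal O'$ so that any $d-1$ essential columns are independent and the pairs of the type $\{g_i,-g_i\}$ still consist of opposite columns. In each of the other $3N$ pairs, assign one column to $U^\top$ and one to $V^\top$. This defines submatrices $U_1$ and $V_1$. Assign the columns of type $g_i$ to $U^\top$ and those of type $-g_i$ to $V^\top$. This defines the remaining submatrices $U_2$ and $V_2=-U_2$. We may take $\mathcal O$ so small that $U_2$ has rank $d$.

Now replace $V_2$ by
$$-U_2-t^{-1}U_2(U_2^\top U_2)^{-1}U_1^\top V_1,$$
where $t\geq1$ is so large that the matrix remains in $\mathcal O$. Then multiply these $3N$ columns and their costs by $t$. The resulting tableau $(E,c)$ is regular, has the cone $\Gamma$ and satisfies (PC). No essential column has changed, so the conclusions of Lemmas 4 and 5 on $\Phi$ and $Z_E$ remain valid. Moreover,
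$$Q=-U^\top V=t\,U_2^\top U_2$$
is symmetric and positive definite. Let (10) be the program given by Lemma 6.

(i) All entries of $c$ are at least $2$. For $(a,q)=0$, a feasible point satisfies $H\xi\ge0$. So the objective is at least $2\|H\xi\|$, and $H$ is injective.

(ii) By Lemma 6, $\mathcal X$ is independent of small $a$ and positively homogeneous in $q$. By (5), the elements of $\mathcal X(q)$ have norm at most a constant times $\|q\|$. Theorem 1 gives the Aubin property around the origin, and the neighborhood $\mathcal V$ in its definition contains all of $\mathcal X(q)$ for small $q$. So the Lipschitz estimate holds for small $q,q'$, and by homogeneity for all.

(iii) Put $\Sigma=\{q\mid U^\top q\in\Delta\}$. Since $U^\top$ is surjective, $\Sigma$ has the stated form, and each loop in $\Omega$ based at $U^\top q$ is the image of a loop based at $q$ that avoids $\Sigma$. As $\Sigma$ is a cone, this loop can be deformed radially onto the sphere. The first two assertions now follow from Lemmas 4 and 6.

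If $U^\top q$ is not in the span of any $d-1$ columns, the vector $z$ of a stationary point has a good basis $\sigma$ as its exact support. The vector $\tilde z$ of a nearby feasible point is positive on $\sigma$, so it vanishes at the other indices of the pairs that meet $\sigma$. Hence
$$\langle c,\tilde z-z\rangle=\langle\lambda^\sigma,\tilde z\rangle>0$$
unless $\operatorname{supp}\tilde z\subset\sigma$, in which case $\tilde z=z$. For small $a\neq0$ the same argument applies to the cost vector $c-(H^+)^\top a$.

(iv) Choose $T$ with $U^\top Tr=(r,0,\dots,0)$, and put $\gamma=\delta/\|H\|$. By homogeneity we may assume $\rho=1$. The multifunction $r\mapsto HY(r)+(0,Tr)$ then satisfies the assumptions of Lemma 5. □

The lower bound does not depend on the data being affine.

**Corollary 1** *For each program of Theorem 2 there is an $\eta>0$ with the following property. Let $\tilde f(\xi)$ and $\tilde F(\xi)$ be $C^1$ functions with*
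$$\tilde F(0)=0,\qquad\|\nabla\tilde f(0)-H^\top c\|\le\eta,\qquad\|\nabla\tilde F(0)-(A\ \ B)\|\le\eta,$$
*and let $\tilde{\mathcal X}$ be the stationarity map of the canonically perturbed MPCC with these data. Then $\tilde{\mathcal X}$ has the Aubin and isolated calmness properties at the origin. For some neighborhood $\mathcal V$ of the origin and all small $\rho$, the bound in Theorem 2(iv) holds with $\tilde{\mathcal X}(0,Tr)\cap\mathcal V$ in place of $\mathcal X(Tr)$ and $\gamma/2$ in place of $\gamma$. In particular, $\tilde{\mathcal X}$ has no continuous local selection through the origin.*

*Proof* For small $\eta$, formula (4) and Lemma 1 show that the origin is a regular vertex with the same cone $\Gamma$, and (PC) still holds. Theorem 1 gives both stability properties and the representation (6).

Put $e(\xi)=\tilde F(\xi)-Ax-By$, and shrink $\mathcal V$ so that $\|e(\xi)\|\le2\eta\|\xi\|$ on $\mathcal V$. If $q$ is small and $\xi\in\tilde{\mathcal X}(0,q)\cap\mathcal V$, then (6) and Lemma 6 give $\xi\in\mathcal X(q+e(\xi))$. Therefore $\|\xi\|\le L(\|q\|+2\eta\|\xi\|)$, and so $\|\xi\|\le2L\|q\|$ provided that $4\eta L\le1$. Consequently
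$$\operatorname{dist}(\xi,\mathcal X(q))\le L\|e(\xi)\|\le4\eta L^2\|q\|.$$
It remains to require $8\eta L^2\|T\|\le\gamma$ and to apply Theorem 2(iv). □

We end by returning to the smallest example, which explains why the phenomenon escapes the existing theory.

*Example 3 (continued)* Suppose that $a=0$ and that $U^\top q$ is parallel to no column. Each stationary point then has a unique multiplier $\lambda^\sigma$, where $\sigma$ is a good basis whose cone contains $U^\top q$. By the table in Lemma 3, the zero set of $\lambda^\sigma$ is exactly $\sigma$, so the nine multipliers are distinct. A small neighborhood of a reference multiplier contains at most one of them, and no single cone covers the plane. Hence the map $\mathcal S$ fails to have the Aubin property at the origin for every choice of the multiplier. The map $\mathcal S^r$ is not defined there. The Aubin property of $\mathcal X$ thus lies outside the reach of the criteria in [1].

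Next consider a stationary point whose vector $z$ has support $\{g_0\}$. The covering is a local homeomorphism at $z$, so $\mathcal X$ has a single-valued Lipschitz localization there. Yet the point is not a local minimizer: the column $g_0$ costs $5$, whereas $h_0+h_1=g_0$ costs $4$. A branch of strict local minimizers passes through this point without being destroyed, although a feasible descent direction appears for an instant.

Finally, the obstruction disappears for C-stationarity, which requires only that the product of the multipliers in each pair be nonnegative. The vector $\pi=(11/3,-7/3)$ from Lemma 3 meets this requirement. By symmetry all six bases $\{g_i,-g_j\}$, $i\ne j$, yield C-stationary points. Their cones tile the plane, so they provide a Lipschitz selection of C-stationary points.

## 6 Conclusion

At regular vertices, the stability analysis of [1] extends to the multiplier-free stationarity map with non-unique multipliers, and the Aubin property under canonical perturbations has an exact characterization. Its conclusions cannot be strengthened to an implicit function theorem. Even at a sharp minimizer of a bilevel program with a linear objective and a strongly convex quadratic lower level, the Aubin and isolated calmness properties together do not provide a continuous selection.

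Among regular vertices with the Aubin property under canonical perturbations, this failure begins exactly at defect two. For even defect $d$, the number of points that a continuous set-valued selection needs in the worst case lies between $2^{d/2}$ and $2^d$. We have not determined the exact exponent.
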